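# Sharded Automated Market Makers with Far-Sighted Liquidity Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharding lets a blockchain execute the trades of one *automated market maker* (AMM) in parallel, provided that self-interested users spread over the shards. For the sharded AMM *SAMM*, Chen, Vaisman and Eyal prove that in every subgame-perfect equilibrium liquidity providers fill up the smallest shards. Their providers are myopic: they value only the next trade.

We remove the myopia assumption. We keep their model of fixed prices, fee-free arbitrage, no withdrawals, and trades of at most a fraction $c$ of a shard. Each provider deposits once and values all future fees, with a common discount factor $\delta$. We assume that fee rates and budgets are bounded away from zero and that budgets have finite mean. For every $\delta\in(0,1)$ and every number of shards, an equilibrium exists, and in every equilibrium every provider fills up.

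We also determine where the trades go: only to the shards that were smallest at the start, forever. Shard sizes therefore recover from an attack, but parallelism does not. One arbitrarily cheap deviation confines all later trades to a single shard.

We repair this with a fee that also reads a uniformly random label of the trader. Under it, in every state, best-responding traders never split and are uniformly distributed over the shards. If providers best-respond to any beliefs about one another, the ratios of shard sizes tend to one.

## 1 Introduction

A liquidity pool is a sequential object, since each trade changes the price of the next. A popular pool thus cannot use more than one execution thread. Chen, Vaisman and Eyal [4] address this with SAMM, which replaces the pool by $n$ independent *shards*. No one assigns users to shards, so the throughput gain depends on their incentives.

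SAMM's fee makes it cheapest to trade in a single smallest shard. The central result of its security analysis concerns liquidity providers: in every *Subgame-Perfect Nash Equilibrium* (SPNE) they raise the smallest shards to a common level. Hence the shards return to equal size after an attack, and traders are again willing to choose among them at random.

That result assumes that a provider values only the step after her deposit. The assumption is motivated in [4] by setting aside the effect of other providers. Yet a deposit earns fees for a long time, and other providers determine both how it is diluted and which shard is smallest. Once providers look ahead, the game no longer reduces to two stages. It has no last round, and its players can reward and punish each other.

We solve this infinite-horizon game. We use the model of [4] (§3), with budgets that are bounded away from zero and have finite mean. We treat a class of *regular* fees, which contains all of SAMM's fees with a positive minimum rate (§4). Providers deposit once, never withdraw, and share a discount factor $\delta\in(0,1)$.

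Our main theorem (§5) describes all equilibrium plays. The fill-up theorem extends to every such $\delta$, from every state, even with randomized and history-dependent strategies. The theorem also exposes a failure that the myopic game does not show. Trades never leave the shards that were initially smallest, even after all sizes have become equal.

The intuition is as follows. A provider who closes a gap owns more of the formerly smallest shard than of the others. If closing the gap would spread the trades, she prefers to stop just short. Her successor then faces the same choice, and so on forever.

This *lock-in* holds for all regular fees, so tuning SAMM's parameters cannot remove it. We therefore give a different fee (§6). It cancels slippage exactly and grants each trader a small discount at a random home shard.

Our contributions, under the assumptions above, are: (1) existence of an SPNE and the fill-up theorem for every $\delta\in(0,1)$; (2) a proof that every SPNE exhibits lock-in, which yields a permanent attack of arbitrarily small cost; (3) the exact range of trade sizes over which SAMM's two incentive properties are attainable; and (4) a label-dependent fee that gives uniform load in every state, over that entire range.

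## 2 Related Work

The closest work is SAMM [4]. We take from it the model, the two fee properties, the traders' best response and the fill-up action. Its myopic proof perturbs the fill-up action so that a chosen shard remains smallest, and we use a variant of this deviation. To our knowledge, no earlier work analyzes a sharded AMM with non-myopic providers.

Competition among providers has been studied in other settings. Ma and Crapis [7] quantify the welfare cost of pro-rata fee sharing. Tang et al. [11] find a unique equilibrium with a water-filling pattern in a one-shot game over price ranges, where the fees of each range are exogenous. Fritsch and Wattenhofer [5] study pools that compete on fees. Banerjee et al. [1] prove that water-filling is minimax optimal as an online allocation rule. In our game no one imposes this rule, and each deposit redirects future demand.

Several fee designs make a trader indifferent to cutting a trade into consecutive pieces within one pool [2, 12]. Our fee concerns pieces sent to different pools. Its labels follow the hash-based assignment that is standard in sharded ledgers (e.g., [6]), except that we price the assignment and do not enforce it.

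Three of our ideas have classical counterparts. Tie-breaking that is determined in equilibrium appears in Simon and Zame [10]. Bounding a supremum over equilibrium continuations by $\delta$ times itself follows Shaked and Sutton [9]. The logarithmic potential in §6 resembles those used in market selection [3].

## 3 Model

We follow [4] and choose units in which both tokens have external price 1.

**Automated Market Makers.** There are $n\ge2$ constant-product shards. A shard of *size* $z$ holds $z$ units of each token. Buying $b$ units of either token from it costs the *gross amount*
$$G(z,b)=\frac{zb}{z-b}+\mathit{tf}(z,b).$$
The *trading fee* $\mathit{tf}$ is paid to the shard's providers in proportion to their deposits. Its rate $\mathit{tf}(z,b)/b$ lies in $[r_{\min},r_{\max}]$, where $r_{\min}>0$.

**External Market and Arbitrageurs.** Prices are fixed, and fee-free arbitrage [8] restores a shard's reserves after each trade. Only deposits change shard sizes.

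**System State and Progress.** The state is the vector of sizes $R\in[z_0,\infty)^n$, for a constant $z_0>0$. We write $h(R)=\min_iR_i$, and $\operatorname{Min}(R)$ for the set of smallest shards. In each step a scheduler independently draws a new participant.

- With probability $p\in(0,1)$ she is a *trader*. She must buy a random amount $b\in(0,cz_0]$, where $c\in(0,1)$ is fixed.
- Otherwise she is a *liquidity provider*. Her random budget $y$ has finite mean and is at least a constant $\ell>0$.

The restrictions on budgets and the requirement $r_{\min}>0$ are additions to [4]. The constant $\ell$ can be arbitrarily small. It bounds only what a provider holds, and she remains free to deposit less.

**Threat Model and Our Goal.** Rational participants deviate whenever it pays. An irrational attacker can also move the system to an unbalanced state, which we capture by allowing any initial state and any history. We ask whether shard sizes and load both recover.

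## 4 Trading Fees

### 4.1 Desired Properties

SAMM's analysis rests on two properties [4, §4.2].

**Property 4.1 ($c$-non-splitting).** If $m\ge2$ and $b_1,\dots,b_m>0$ sum to $b\le cz$, then $G(z,b)<\sum_jG(z,b_j)$.

**Property 4.2 ($c$-smaller-better).** If $z<z'$ and $0<b\le cz$, then $G(z,b)<G(z',b)$.

### 4.2 Regular Fees

Suppose trades go to a shard of size $z\ge z_0$. The expected fee per step, and the same fee per unit of liquidity, are
$$f(z)=p\,\mathbb E[\mathit{tf}(z,b)],\qquad g(z)=f(z)/z .$$

**Definition 4.3.** A fee is *regular* if it is continuous, satisfies both properties, and $g$ is nonincreasing on $[H_0,\infty)$ for some $H_0\ge z_0$.

The last condition says that additional liquidity eventually dilutes returns. For a regular fee, $f$ is continuous and bounded between positive constants. It is also increasing, by Property 4.2 and because $zb/(z-b)$ decreases in $z$.

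On trades $b\le cz$, SAMM's fee is $\mathit{tf}(z,b)=b\,(r-\kappa(b/z)^\beta)$. By [4, Theorem 4.4], it has both properties when $0<\beta\le1$, $r\le r_{\max}$, and
$$0<\kappa c^\beta\le r-r_{\min},\qquad \kappa\beta(\beta+1)c^{\beta-1}(1-c)^3\ge2,\qquad \kappa\beta\ge\frac{c^{1-\beta}}{(1-c)^2}.$$

**Lemma 4.4.** *Each of these fees is regular, with $H_0=3z_0$.*

### 4.3 Parameter Selection

The rate bounds determine exactly which values of $c$ are attainable.

**Proposition 4.5.** *A fee with rates in $[r_{\min},r_{\max}]$ that satisfies Property 4.1 exists if and only if*
$$\frac c{1-c}<r_{\max}-r_{\min}.\tag{1}$$
*If (1) holds, a regular such fee exists.*

For the rates $0.001$ and $0.012$, the limit is $c\approx0.01088$. The value $0.0104$ obtained in [4] is thus close to optimal. Both proofs are in Appendix A.

## 5 Analysis of Game-Theoretic Security

We define the game (§5.1) and then determine its equilibria (§5.2).

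### 5.1 Game Model

**Actions.** A trader divides her purchase among the shards. A provider with budget $y$ chooses deposits $a\in\mathbb R^n_{\ge0}$ with $\sum_ia_i\le y$, and the state becomes $R+a$.

**Utility and Strategies.** A *history* $x$ records all completed steps. Strategies are measurable, may be randomized, and may depend on the entire history. A trader minimizes her total gross amount.

Number the steps after $x$ by $k=0,1,\dots$. Let $R(k)$ be the state before step $k$, and let $\phi_i(k)$ be the fee that shard $i$ collects in that step. A unit of liquidity in shard $i$ is worth
$$V_i(x)=\mathbb E_x\sum_{k\ge0}\delta^k\,\frac{\phi_i(k)}{R_i(k)} .$$
A provider whose action $a$ produces the history $x'$ has utility $\langle a,V(x')\rangle$. We denote this game by $\Gamma_n^\delta(\mathit{tf})$. The myopic game of [4] is the case $\delta=0$.

**Solution Concept.** A profile is an SPNE if, after every history and every draw of the scheduler, the selected participant maximizes her expected utility.

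### 5.2 Equilibrium

#### 5.2.1 Trader Strategy

Traders behave as in [4]. For any division $(b_i)$ of $b$, the two properties give
$$\sum_iG(R_i,b_i)\ge\sum_iG(h(R),b_i)\ge G(h(R),b).$$
The first inequality is strict if a shard outside $\operatorname{Min}(R)$ is used, and the second if the trade is split. The best responses are therefore exactly the unsplit trades in $\operatorname{Min}(R)$.

#### 5.2.2 Liquidity Provider Strategy

**Definition 5.1.** The *water level* $\theta(R,y)$ is the unique $\theta\ge h(R)$ with $\sum_i(\theta-R_i)_+=y$. The *fill-up action* deposits $(\theta(R,y)-R_i)_+$ in shard $i$. We denote the resulting state by $R\oplus y$.

**Theorem 5.2 (main theorem).** *In the model of §3, let $\mathit{tf}$ be regular and $\delta\in(0,1)$. Then $\Gamma_n^\delta(\mathit{tf})$ has the following properties.*

1. *(Fill-up.) In every SPNE, after every history, every provider takes the fill-up action with probability one.*
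2. *(Lock-in.) In every SPNE, after every history with state $R$, almost surely all later trades are unsplit and use shards in $\operatorname{Min}(R)$.*
3. *(Existence.) An SPNE exists. Moreover, every rule for placing unsplit trades among the initially smallest shards is followed on the path of some SPNE.*

*Proof Sketch.* All providers discount alike, so the discounted fees form a single pie that is shared by the existing liquidity and all future providers. We show that the future providers can secure their entire share under fill-up play. Nothing is then left to pay for a deviation, or to pay for liquidity that initially lies above the minimum level.

A provider has two safe moves. She can split her budget evenly, which makes the traders' choices irrelevant to her. She can also stop just short of filling up, which preserves the set of smallest shards.

For large, nearly balanced shards, these moves show that the value of liquidity above the minimum, per unit of imbalance, is at most $\delta$ times its own supremum. So it is zero. A potential argument extends this to large shards with any imbalance, and a downward induction on size covers the remaining states. The complete proof is in Appendix B. ∎

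Part 1 shows that sizes recover as fast as the budgets allow. From a balanced start, part 3 shows that uniform load is an equilibrium outcome. Part 2, however, makes this outcome fragile.

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, fix any SPNE. A provider facing a balanced state can, at an arbitrarily small loss of utility, confine all later trades to a single shard almost surely.*

*Proof.* She deposits $y/n-\varepsilon$ in shard 1 and $y/n$ in each other shard. By part 2, all later trades use shard 1. By part 1, her utility is $(y/n-\varepsilon)$ times the value of a unit of liquidity in a smallest shard under fill-up play. That value is continuous in the state (Appendix B.1), so her utility tends to its equilibrium value as $\varepsilon\to0$. ∎

This contradicts no theorem of [4]. When $\delta=0$, only the trade immediately after a deposit matters to the depositor, and all other traders may randomize over the smallest shards. Theorem 5.2 shows that this route to recovery closes for every $\delta>0$.

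In an exact equilibrium, lock-in operates through the traders' tie-breaking. It also arises in approximate equilibria that do not rely on tie-breaking.

**Proposition 5.4.** *Under the assumptions of Theorem 5.2, let traders use any best responses. Let every provider deposit $(1-\varepsilon)$ times her fill-up action, where $0<\varepsilon<1$. Then $\operatorname{Min}(R)$ never changes. No provider can increase her utility by a factor larger than $1+o(1)$ as $\varepsilon\to0$, uniformly over histories and budgets.*

The proof is in Appendix C.

## 6 Restoring Parallelism

Lock-in arises because a tiny difference in size redirects every trade. We therefore make prices independent of size.

**Trading Fee Design.** We extend the model by giving each trader a *label* $\sigma$, uniform on $\{1,\dots,n\}$ and independent of everything else. A hash of her address is a natural implementation. Assume (1) and let
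$$\eta=\tfrac12\Big(r_{\max}-r_{\min}-\frac c{1-c}\Big)>0 .$$
For $b\le cz$, shard $i$ charges the *flat-quote fee*
$$\mathit{tf}^{\,\rm flat}_i(z,b)=b\left(r_{\max}-\eta\,\mathbf 1[\sigma=i]-\frac{\eta b}{1+b}-\frac b{z-b}\right).$$
Its rate lies in $[r_{\min},r_{\max}]$, and it reads no state of other shards. The last term cancels the slippage, leaving the gross amount
$$b\left(1+r_{\max}-\eta\,\mathbf 1[\sigma=i]-\frac{\eta b}{1+b}\right).\tag{2}$$

**Theorem 6.1.** *In the model of §3 with labels, assume (1) and use the flat-quote fee.*

1. *In every state, a trader's unique best response is to make her entire trade in shard $\sigma$. Each shard therefore receives each trade with probability exactly $1/n$.*
2. *Suppose traders best-respond. Suppose each provider has a discount factor of at most $\delta<1$ and best-responds to some belief about the strategies of later providers. Then almost surely $R_i(k)/R_j(k)\to1$ for all $i,j$.*

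*Proof Sketch.* Part 1 follows from (2). For part 2, every provider must do at least as well as by putting her whole budget in a smallest shard. This forces a logarithmic measure of imbalance down to zero. The complete proof is in Appendix D. ∎

Part 2 covers every SPNE, but it requires neither equilibrium nor a common discount factor. We do not claim that an SPNE exists under this fee, or that providers fill up exactly. Part 1 holds whatever providers do. All labels offer the same lowest price, so a trader gains nothing by manipulating hers.

## 7 Conclusion

SAMM's fill-up theorem does not need myopic providers. Under the assumptions of §3, it holds for every common discount factor in $(0,1)$. Foresight does, however, separate equal sizes from equal load: under any regular fee, an imbalance fixes the set of usable shards forever. The flat-quote fee avoids this within the same rate bounds.

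Our results are theoretical, and they inherit the fixed prices and fee-free arbitrage of [4]. Extending Theorem 5.2 to unequal discount factors, to providers who return or withdraw, and to budgets arbitrarily close to zero remains open.

## A Proofs of Lemma 4.4 and Proposition 4.5

*Proof of Lemma 4.4.* Only the condition on $g$ needs checking. We have
$$\frac{\partial}{\partial z}\frac{\mathit{tf}(z,b)}z=-\frac b{z^2}\Big(r-(1+\beta)\kappa(b/z)^\beta\Big).$$
For $z\ge3z_0$, we have $\kappa(b/z)^\beta\le\kappa c^\beta3^{-\beta}\le r3^{-\beta}$. Since $1+\beta\le3^\beta$, the derivative is nonpositive. ∎

*Proof of Proposition 4.5.* For necessity, take $b=cz$. Repeated halving gives, for all $m\ge1$,
$$b\Big(\frac1{1-c}+r_{\min}\Big)\le G(z,b)<2G(z,b/2)\le2^mG(z,b/2^m)\le b\Big(\frac1{1-c2^{-m}}+r_{\max}\Big).$$
Letting $m\to\infty$ yields (1).

For sufficiency, let $\lambda=(r_{\max}-r_{\min})(1-c)/c>1$ and set $\mathit{tf}(z,b)=b\,(r_{\max}-\lambda b/(z-b))$ for $b\le cz$. The rate is within the bounds, and
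$$G(z,b)/b=1+r_{\max}-(\lambda-1)\frac b{z-b}.$$
This is strictly decreasing in $b$ and strictly increasing in $z$, which gives both properties. Finally,
$$\frac{\partial}{\partial z}\frac{\mathit{tf}(z,b)}z=\frac b{z^2}\Big(-r_{\max}+\frac{\lambda b(2z-b)}{(z-b)^2}\Big),$$
which is negative for all large $z$, uniformly over $b\le cz_0$. ∎

## B Proof of Theorem 5.2

We first study the fill-up action (§B.1) and construct an equilibrium (§B.2). We then fix an arbitrary SPNE, derive an accounting identity (§B.3), and apply it to three growing sets of states (§B.4–B.6).

### B.1 Scaffolding

Define the *imbalance* of a state and the *rise* of a fill-up by
$$D(R)=\frac1n\sum_iR_i-h(R),\qquad \Delta(R,y)=\theta(R,y)-h(R).$$
The *shortfall* of an action $a$ is $e=\theta(R,y)-h(R+a)$. We omit the arguments of $\Delta$ when they are clear.

**Lemma B.1.** *Let $a$ be feasible for budget $y$ at state $R$, with shortfall $e$, and let $R'=R+a$.*

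- *(a) $0\le e\le\Delta$ and $y/n\le\Delta\le y$. Only the fill-up action has $e=0$.*
- *(b) For $z\ge0$, we have $\theta(R\oplus y,z)=\theta(R,y+z)$ and $\theta(R,y+z)-e\le\theta(R',z)\le\theta(R,y+z)$.*
- *(c) $\Delta=y/n+D(R)-D(R\oplus y)$, and $D(R\oplus y)\le(D(R)-y/n^2)_+$.*
- *(d) $D(R\oplus y)\le D(R')\le D(R\oplus y)+e$.*

*Proof.* (a) If $h(R')\ge\theta(R,y)$, then $R'\ge R\oplus y$ coordinatewise, and the budget forces equality. Also $h(R')\ge h(R)$, and the water level rises at a rate between $1/n$ and $1$.

(b) The identity follows from the definition. Taking $a$ and then filling up with $z$ is feasible for budget $y+z$, so (a) gives the upper bound. Each coordinate of $R'$ is at least that of $R\oplus y$ minus $e$. The lower bound follows because $\theta$ is monotone in the state and commutes with adding a constant to all coordinates.

(c) Filling up raises the mean by $y/n$. While the state is unbalanced, the level rises at rate at least $1/(n-1)\ge1/n+1/n^2$. In particular, $D(R\oplus y)$ is nonincreasing in $y$.

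(d) Let $y'=\sum_ia_i$. The state $R'$ has the same mean as $R\oplus y'$ and no larger minimum. So $D(R')\ge D(R\oplus y')\ge D(R\oplus y)$. The upper bound holds because the mean of $R'$ is at most that of $R\oplus y$. ∎

Consider any play from a history $x$. Let $x_k$ be the history before step $k$. Let $L_k$ and $A_k$ be the budget and the deposit in that step, both zero for a trader. Write
$$h_k=h(R(k)),\qquad S_k=\sum_{j<k}L_j,\qquad \Delta_j=\Delta(R(j),L_j),$$
$$\theta_{j,k}=\theta(R(j),S_k-S_j),\qquad \theta_k=\theta_{0,k}.$$
Thus $\theta_{j,k}$ is the level at step $k$ if everyone fills up from step $j$ on.

The shortfall in step $j$ is $e_j=\Delta_j-(h_{j+1}-h_j)$. Lemma B.1(b) gives $\theta_{j,k}-e_j\le\theta_{j+1,k}\le\theta_{j,k}$ for $j<k$. Since $\theta_{k,k}=h_k$, telescoping yields
$$h_k\le\theta_{j,k}\le\theta_k\le h_0+S_k,\qquad \sum_{j<k}\Delta_j\ge\theta_k-h_0.\tag{3}$$

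Define the *benchmark* values
$$v^*(R)=\mathbb E\sum_{k\ge0}\delta^kg(\theta(R,S_k)),\qquad u^*(R,y)=\Delta(R,y)\,v^*(R\oplus y).$$
The function $v^*$ is continuous, because $g$ is bounded and continuous.

**Lemma B.2.** *If an action with shortfall $e>0$ leads to $R'$, then $(\Delta-e)\,v^*(R')<u^*(R,y)$.*

*Proof.* Let $\theta^*=\theta(R,y+S_k)$ and $\theta'=\theta(R',S_k)$. Then $\theta^*-e\le\theta'\le\theta^*$ and $\Delta<\theta^*$. Since $f$ is increasing,
$$(\Delta-e)\,g(\theta')\le f(\theta^*)\frac{\Delta-e}{\theta^*-e}<f(\theta^*)\frac{\Delta}{\theta^*}.$$
Multiply by $\delta^k$, sum, and take expectations. ∎

### B.2 Existence

Maintain a set $Q$ of shards, initially the smallest ones. After a provider takes any action other than fill-up, reset $Q$ to the smallest shards of the new state. Otherwise leave $Q$ unchanged. Since $\operatorname{Min}(R)\subseteq\operatorname{Min}(R\oplus y)$, the set $Q$ always consists of smallest shards.

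Let all providers fill up, and let traders place unsplit trades in $Q$ by any rule. Traders then best-respond. At a history with state $R$, the vector $V$ is supported on $Q$ and sums to $v^*(R)$.

Filling up deposits $\Delta$ in each shard of $Q$ and earns $u^*(R,y)$. Any other action deposits at most $\Delta-e$ in each shard of the new set $Q$, and earns less by Lemma B.2. This proves part 3.

### B.3 Accounting for Future Fees

From now on, fix an SPNE. For a history $x$ with state $R$, define
$$v(x)=\sum_iV_i(x)=\mathbb E_x\sum_{k\ge0}\delta^kg(h_k),\qquad B(x)=\sum_i\big(R_i-h(R)\big)V_i(x)\ge0 .$$
The second expression for $v$ holds because traders use smallest shards. The quantity $B$ is the value of the liquidity above the minimum level.

Call a state $R$ *settled* if $B(x)=0$ and $v(x)=v^*(R)$ at every history $x$ with state $R$. We will show that all states are settled.

Call $R$ *large* if $h(R)\ge H_0$. At a large state, $v(x)\ge v^*(R)$, since $h_k\le\theta_k$.

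Suppose a provider's action $a$ at $R$ has shortfall $e$ and produces the history $x'$ with state $R'$. Then $a_i\le(R_i'-h(R'))+(\Delta-e)$, so
$$\langle a,V(x')\rangle\le B(x')+(\Delta-e)\,v(x').\tag{4}$$

A provider *secures* $w$ if the supremum of her utility over actions is at least $w$. Her equilibrium action then almost surely has utility at least $w$.

**Lemma B.3.** *Consider a provider with budget $y$ at state $R$.*

- *(a) If $R$ is large, she secures $(y/n)\,v^*(R\oplus y)$.*
- *(b) For $0<\varepsilon<1$, let $x^\varepsilon$ be the history after she deposits $(1-\varepsilon)$ times the fill-up action. Its state is $R^\varepsilon=\varepsilon R+(1-\varepsilon)(R\oplus y)$, and her utility is at least*
$$(1-\varepsilon)\big(\Delta\,v(x^\varepsilon)-B(x^\varepsilon)/\varepsilon\big).$$
- *(c) If $R^\varepsilon$ is settled for all small $\varepsilon$, she secures $u^*(R,y)$.*

*Proof.* (a) An even split earns $(y/n)\,v(x')$. By Lemma B.1(b), the level $k$ steps after $x'$ is at most $\theta(R\oplus y,S_k)$, and $g$ is nonincreasing on large sizes.

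(b) A smallest shard of $R$ is also smallest in $R\oplus y$. Hence $R_i^\varepsilon-h(R^\varepsilon)\ge\varepsilon(R_i-h(R))$. The fill-up deposit in shard $i$ is therefore at least
$$\Delta-(R_i-h(R))\ge\Delta-(R^\varepsilon_i-h(R^\varepsilon))/\varepsilon .$$
Multiply by $(1-\varepsilon)V_i(x^\varepsilon)$ and sum over $i$.

(c) Let $\varepsilon\to0$ in (b) and use the continuity of $v^*$. ∎

**Lemma B.4.** *Let $u_j=\langle A_j,V(x_{j+1})\rangle$. At every history $x$,*
$$B(x)+\mathbb E_x\sum_{j\ge0}\delta^{j+1}u_j=\mathbb E_x\sum_{k\ge0}\delta^kg(h_k)(h_k-h_0).\tag{5}$$
*Let $\gamma_j\ge0$ be determined by $x_j$ and $L_j$, with $\gamma_j=0$ for traders. If the provider in each step $j$ secures $\gamma_j\,v^*(R(j)\oplus L_j)$, then*
$$B(x)\le\mathbb E_x\sum_{k\ge0}\delta^k\Big[g(h_k)(h_k-h_0)-\sum_{j<k}\gamma_j\,g(\theta_{j,k})\Big].\tag{6}$$

*Proof.* If $\phi_i(k)\ne0$, then $R_i(k)=h_k$, and so
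$$(R_i(0)-h_0)+\sum_{j<k}A_{j,i}=h_k-h_0 .$$
Multiply by $\delta^k\phi_i(k)/R_i(k)$, sum over $i$ and $k$, and take expectations. All terms are nonnegative, and the right side is finite because $f$ is bounded. This gives (5).

Future budgets are independent of the past, so
$$\delta^{j+1}v^*(R(j)\oplus L_j)=\mathbb E\Big[\sum_{k>j}\delta^kg(\theta_{j,k})\,\Big|\,x_j,L_j\Big].$$
Substituting the secured utilities into (5) gives (6). ∎

At a large state we may take $\gamma_j=L_j/n$, by Lemma B.3(a). Together with (3), this gives
$$B(x)\le\mathbb E_x\sum_{k\ge0}\delta^k\Big[g(h_k)(h_k-h_0)-g(\theta_k)\frac{S_k}n\Big].\tag{7}$$
We also use that, for fixed $h\ge z_0$, the function
$$\psi_h(z)=g(z)(z-h)=f(z)(1-h/z)$$
is strictly increasing on $[h,\infty)$.

### B.4 Large, Nearly Balanced States

Let $d=\ell/n^2$.

**Lemma B.5.** *Every large state with $D(R)\le d$ is settled.*

*Proof.* Let $X$ be the set of histories with such states, and take $x\in X$ with imbalance $D$. By Lemma B.1(c), $\theta_k-h_0\le S_k/n+D$. So (7) and the monotonicity of $\psi_{h_0}$ give $B(x)\le D\,g(H_0)/(1-\delta)$. Hence there is a least constant $K\ge0$ such that $B\le KD$ throughout $X$.

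Let $\tau$ be the step of the first provider after $x$, and let $y$ be her budget. By Lemma B.1(c), $R\oplus y$ is balanced and $\Delta=y/n+D$. The state $R^\varepsilon$ has imbalance $\varepsilon D$, so $x^\varepsilon\in X$. Thus
$$B(x^\varepsilon)\le K\varepsilon D,\qquad v(x^\varepsilon)\ge v^*(R^\varepsilon).$$
Letting $\varepsilon\to0$ in Lemma B.3(b), she secures $(y/n+D)\,v^*(R\oplus y)-KD$.

Use this bound for her and Lemma B.3(a) for all later providers. As in the proof of (6),
$$\mathbb E_x\sum_j\delta^{j+1}u_j\ge\mathbb E_x\sum_k\delta^kg(\theta_k)\Big(\frac{S_k}n+D\,\mathbf 1[k>\tau]\Big)-\delta KD .$$
The expression in parentheses equals $\theta_k-h_0$. So (5) gives
$$B(x)+\mathbb E_x\sum_k\delta^k\big[\psi_{h_0}(\theta_k)-\psi_{h_0}(h_k)\big]\le\delta KD .$$
Both terms on the left are nonnegative. Therefore $K\le\delta K$, and $K=0$. It follows that $B(x)=0$ and that $h_k=\theta_k$ almost surely for all $k$. The latter gives $v(x)=v^*(R)$. ∎

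### B.5 Arbitrary Imbalance

Define
$$\mu=(1-\delta)\sum_k\delta^k\,\mathbb E S_k,\qquad \omega=(1-\delta)\sum_k\delta^k\,\mathbb E\big[S_k\min\{1,S_k/H\}\big].$$
Budgets have finite mean, so $\mu<\infty$, and $\omega\to0$ as $H\to\infty$ by dominated convergence. Fix $H\ge H_0$ so large that
$$\frac{\omega+2\mu y/H}{1-\delta}\le\frac y{2n^2}\qquad\text{for all }y\ge\ell.\tag{8}$$

**Lemma B.6.** *Every state with $h(R)\ge H$ is settled.*

*Proof.* Assume that the states with $h\ge H$ and $D\le D_0$ are settled, where $D_0\ge d$. Lemma B.5 provides the case $D_0=d$. We extend the claim to $D\le D_0+d/2$, which suffices by induction. The constant $H$ does not depend on $D_0$.

**(1) A bound at every imbalance.** Let $P(R)=(D(R)-D_0)_+$. We claim that every history $x$ whose state $R$ has $h(R)\ge H$ satisfies
$$\frac{(1-\delta)B(x)}{g(h(R))}\le\min\{\mu,\ \delta P(R)+\omega\}.\tag{9}$$
The bound $\mu$ follows from (5), because $g(h_k)(h_k-h_0)\le g(h_0)S_k$.

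For the other bound, set
$$\gamma_j=\begin{cases}\Delta_j&\text{if }D(R(j)\oplus L_j)<D_0,\\ L_j/n&\text{otherwise.}\end{cases}$$
These values are admissible in (6), by Lemma B.3(c) and (a) respectively. Writing $P_j=P(R(j))$, we have
$$h_{j+1}-h_j-\gamma_j\le P_j-P_{j+1}.$$
In the first case the left side is $-e_j$, and $P_{j+1}\le e_j$ by Lemma B.1(d). In the second case both $R(j)$ and $R(j+1)$ have imbalance at least $D_0$, by Lemma B.1(c) and (d). The right side then equals $h_{j+1}-h_j-\frac1n\sum_iA_{j,i}$, which is at least the left side.

Summing gives $\sum_{j<k}\gamma_j\ge h_k-h_0-P_0$. The bracket in (6) vanishes for $k=0$. For $k\ge1$, since $g(\theta_{j,k})\ge g(\theta_k)$, it is at most
$$g(\theta_k)P_0+\big(g(h_k)-g(\theta_k)\big)(h_k-h_0).$$
Moreover,
$$0\le g(h_k)-g(\theta_k)\le g(h_0)-f(h_0)/\theta_k\le g(h_0)\min\{1,S_k/H\}.$$
So the bracket is at most $g(h_0)\big(P_0+S_k\min\{1,S_k/H\}\big)$, and (9) follows.

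**(2) Providers just outside the settled region fill up.** Take a provider with budget $y$ at a state $R$ with $h=h(R)\ge H$ and $D(R)\le D_0+d/2$. By Lemma B.1(c), $D(R\oplus y)<D_0$. Hence $R\oplus y$ is settled, as is $R^\varepsilon$ for small $\varepsilon$, and she secures $u^*=u^*(R,y)$.

Consider any action with utility at least $u^*$. Let $e$ be its shortfall, $x'$ the resulting history, $R'$ its state, and $h'=h(R')=h+\Delta-e$. We show that $e=0$.

*Case 1: $R\oplus y$ is balanced.* Number the steps from $x'$, and let
$$\theta_k^*=\theta(R,y+S_k)=h+\Delta+S_k/n .$$
Then $h_k\le\theta(R',S_k)\le\theta_k^*$. Applying (7) at $x'$ and substituting into (4) bounds her utility by
$$\mathbb E_{x'}\sum_k\delta^k\Big[\psi_h(h_k)-g(\theta^*_k)\frac{S_k}n\Big]\le\mathbb E\sum_k\delta^kg(\theta_k^*)\,\Delta=u^* .$$
If $e>0$, the inequality is strict in the term $k=0$. So $e=0$.

*Case 2: $R\oplus y$ is unbalanced.* Let $\xi=(1-\delta)B(x')/g(h')$. Lemma B.1(d) gives $P(R')\le e$, so (9) gives $\xi\le\min\{\mu,\delta e+\omega\}$.

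Since $v(x')\le g(h')/(1-\delta)$, inequality (4) bounds her utility by $g(h')(\xi+\Delta-e)/(1-\delta)$. On the other hand, the monotonicity of $f$ and Jensen's inequality give
$$u^*\ge\Delta f(h')\,\mathbb E\sum_k\frac{\delta^k}{h'+e+S_k}\ge\frac{g(h')}{1-\delta}\cdot\frac{\Delta h'}{h'+e+\mu}.$$
Comparing the two bounds, and using $h'+e=h+\Delta$ and $\Delta\le y$, we obtain
$$e\le\xi+(e+\mu)\frac{\Delta}{h+\Delta+\mu}\le\xi+(e+\mu)\frac y{H+y}.$$
Rearranging,
$$e\le\xi+(\xi+\mu)\frac yH\le\delta e+\omega+\frac{2\mu y}H .$$
By (8), $e\le y/(2n^2)$. Lemma B.1(c) and (d) now give
$$D(R')\le D(R)-\frac y{n^2}+e\le D(R)-\frac d2\le D_0 .$$
So $R'$ is settled. By (4) her utility is at most $(\Delta-e)v^*(R')$, and Lemma B.2 forces $e=0$.

**(3) The state $R$ is settled.** We have shown that the provider fills up and earns at least $u^*$. Since $R\oplus y$ is settled, $v(x')=v^*(R\oplus y)$ and so $u^*=\Delta\,v(x')$. She deposits $\Delta$ in the shards of $\operatorname{Min}(R)$ and strictly less in all others. Hence $V(x')$ is supported on $\operatorname{Min}(R)$.

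Now take any history $x$ with state $R$. Until the first provider arrives, the state remains $R$ and trades use $\operatorname{Min}(R)$. After her move, $V$ is supported on $\operatorname{Min}(R)$ and sums to $v^*(R\oplus y)$. Therefore $B(x)=0$ and $v(x)=v^*(R)$. ∎

### B.6 All States

**Lemma B.7.** *Every state is settled.*

*Proof.* Assume that all states with $h\ge H'$ are settled. Take a history $x$ with $h_0\ge H'-\ell/(2n)$. By Lemma B.1(a), every later provider has $\theta(R(j),L_j)>H'$. So Lemma B.3(c) applies to all of them, and we may take $\gamma_j=\Delta_j$ in (6).

Here $g$ need not be monotone. However, (3) and the monotonicity of $f$ give $g(\theta_{j,k})\ge f(h_k)/\theta_k$. The second part of (3) then yields
$$\sum_{j<k}\Delta_j\,g(\theta_{j,k})\ge f(h_k)\Big(1-\frac{h_0}{\theta_k}\Big).$$
Substituting into (6),
$$0\le B(x)\le-\,\mathbb E_x\sum_k\delta^kf(h_k)\Big(\frac{h_0}{h_k}-\frac{h_0}{\theta_k}\Big)\le0 .$$
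Thus $B(x)=0$ and $h_k=\theta_k$ almost surely, so $v(x)=v^*(R(0))$. Starting from $H'=H$, finitely many such steps reach $z_0$. ∎

*Proof of parts 1 and 2 of Theorem 5.2.* By Lemmas B.7 and B.3(c), every provider secures $u^*(R,y)$. By (4) and Lemmas B.7 and B.2, every action other than fill-up earns strictly less. This proves part 1.

Since $B(x)=0$, we have $V_i(x)=0$ for every $i\notin\operatorname{Min}(R)$. Fees are positive and $\delta>0$, so almost surely no later trade uses such a shard. Trades are unsplit by §5.2.1. This proves part 2. ∎

## C Proof of Proposition 5.4

Each step replaces $R$ by $\varepsilon R+(1-\varepsilon)(R\oplus y)$, which has the same smallest shards as $R$. Along this play, from any state, (3) gives
$$h_k-h_0=(1-\varepsilon)\sum_{j<k}\Delta_j\ge(1-\varepsilon)(\theta_k-h_0).$$
Hence $(1-\varepsilon)\theta_k\le h_k\le\theta_k$. Let
$$\lambda_\varepsilon=\inf\{f(z')/f(z):\ z_0\le z'\le z\le z'/(1-\varepsilon)\}.$$
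The function $s\mapsto\log f(\exp s)$ is continuous, monotone and bounded on $[\log z_0,\infty)$. It is therefore uniformly continuous, so $\lambda_\varepsilon\to1$. We obtain
$$\lambda_\varepsilon\,g(\theta_k)\le g(h_k)\le g(\theta_k)/(1-\varepsilon).$$

A conforming provider holds $(1-\varepsilon)\Delta$ in every shard that is used later. She therefore earns at least $(1-\varepsilon)\lambda_\varepsilon u^*$.

After an action with shortfall $e$ that leads to $R'$, only the shards of $\operatorname{Min}(R')$ are used, and she holds at most $\Delta-e$ in each. By Lemma B.2, she earns at most
$$(\Delta-e)v^*(R')/(1-\varepsilon)\le u^*/(1-\varepsilon).$$
The ratio of the two bounds is $(1-\varepsilon)^{-2}\lambda_\varepsilon^{-1}$, which tends to 1. ∎

## D Proof of Theorem 6.1

**Traders.** By (2), each piece $b_i\in(0,b]$ has unit price at least
$$1+r_{\max}-\eta-\frac{\eta b}{1+b}.$$
Equality holds only if $i=\sigma$ and $b_i=b$. This proves part 1.

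**A bound on every best response.** By part 1, a shard of size $z$ collects the expected fee
$$\hat f(z)=\frac pn\,\mathbb E\Big[b\Big(r_{\max}-\eta-\frac{\eta b}{1+b}-\frac b{z-b}\Big)\Big]$$
per step, whatever the other sizes are. This function is bounded away from zero and increases to a limit $F$, with $F-\hat f(z)=O(1/z)$. So for some constant $C$ and all $z\ge z_0$,
$$\frac F{z+C}\le\frac{\hat f(z)}z\le\frac Fz .$$

Consider a provider with budget $y$ and discount factor $\delta'\le\delta$. Whatever later providers do, an action $a$ earns at most
$$\frac F{1-\delta'}\sum_i\frac{a_i}{R_i+a_i}.$$
If she puts her whole budget in a smallest shard, its size $k$ steps later is at most $h(R)+y+S_k$. By Jensen's inequality, she then earns at least
$$\frac F{1-\delta'}\cdot\frac y{h(R)+y+C'},\qquad\text{where } C'=C+\frac{\delta\,\mathbb EL_0}{1-\delta}.$$
Every best response, to any belief, therefore satisfies
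$$\sum_i\frac{a_i}{R_i+a_i}\ge\frac y{h(R)+y+C'}.\tag{10}$$

**Convergence.** Let
$$M_k=\frac1n\Big(\sum_iR_i(0)+S_k\Big),\qquad \Phi_k=\sum_i\log\frac{M_k}{R_i(k)} .$$
Since $\sum_iR_i(k)\le nM_k$, the AM–GM inequality gives $\Phi_k\ge0$. Using $s/(1+s)\le\log(1+s)\le s$ and (10),
$$\Phi_{k+1}-\Phi_k\le\frac{L_k}{M_k}-\frac{L_k}{h_k+L_k+C'} .$$
By the strong law of large numbers, almost surely $M_k\to\infty$ and $L_k/M_k\to0$. Also $\sum_kL_k/M_k=\infty$, because $L_k/M_k\ge n\log(M_{k+1}/M_k)$.

Fix $\varepsilon\in(0,1)$, and call step $k$ *good* if $h_k\ge(1-\varepsilon)M_k$. For large $k$ that is not good, $h_k+L_k+C'\le(1-\varepsilon/2)M_k$, and so
$$\Phi_{k+1}-\Phi_k\le-\frac\varepsilon2\cdot\frac{L_k}{M_k}.$$
As $\Phi_k\ge0$, there are infinitely many good steps. At a good step,
$$\Phi_{k+1}\le-n\log(1-\varepsilon)+L_k/M_k .$$
For large $k$ the potential does not increase between good steps. Hence $\limsup_k\Phi_k\le-n\log(1-\varepsilon)$ for every $\varepsilon$, and $\Phi_k\to0$.

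Finally, let $\rho_i=R_i(k)/M_k$. Since $\sum_i\rho_i\le n$,
$$\sum_i(\rho_i-1-\log\rho_i)\le\Phi_k\to0 .$$
Each summand is nonnegative and tends to zero only if $\rho_i\to1$. So $R_i(k)/M_k\to1$ for all $i$, which proves part 2. ∎
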